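# Sharp integrability of smoothing boundary controls for the Schrödinger equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The flatness approach steers any $L^2$ state of the 1-D Schrödinger equation to zero with a Dirichlet control in $L^4(0,T)$, along a trajectory which is bounded in $L^2$ and $O(1/t)$ in $H^1$. We find the best time integrability of controls with such trajectories. For bounded linear control laws the best exponent is 4. This holds on the interval, on cubes controlled from the faces through a vertex, and on smooth bounded domains controlled from the whole boundary. If nonlinear laws are allowed, the best exponent is 6 on the interval and the cube, and 5 on the ball of dimension $d\ge2$. All three exponents are attained by real-valued null controls which are Gevrey for $t>0$. We also find the thresholds for data in $H^\sigma$, $0\le\sigma<1/2$, and treat the hinged beam with one control.

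**Keywords:** Schrödinger equation, beam equation, boundary control, smoothing effect, nonlinear control laws, exponential sums.

## 1. Introduction

Square integrable controls for the Schrödinger and plate equations have been obtained by multipliers in Machtyngier (1994) and Komornik (1994), by nonharmonic series in Haraux (1989), and by microlocal methods in Lebeau (1992) and, for the disk, Anantharaman et al. (2016). Ervedoza and Zuazua (2010) show that smooth data admit smooth controls. Observability in $L^1$ on a fixed time interval, which is dual to control in $L^\infty$, is studied in Jaming et al. (2024).

A boundary control can also make a rough state smooth at once, see Littman and Taylor (2007) and Rosier and Zhang (2009). Martin, Rosier and Rouchon (2014, 2018) combine this effect with flatness. They extend $\theta_0\in L^2(0,1)$ to an odd compactly supported function, and start with the trace of its free evolution as the control. The resulting null control is Gevrey for $t>0$, and a Strichartz estimate places it in $L^4(0,T)$. The state is bounded in $L^2$ and is $O(1/t)$ in $H^1$. We call a control with these last two properties *smoothing*. On the interval, no faster rate is available for all data (Remark 6).

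We ask here whether 4 is the best exponent for a smoothing control. To our knowledge the question has not been raised before. Although the equation and the constraints are linear, the answer depends on whether the control must be linear in $\theta_0$. It also depends on the shape of the domain. For $0\le\sigma<1/2$ and $2\le p\le\infty$, the following conditions are necessary and sufficient for all data to have smoothing null controls that are $L^p$ in time and $L^2$ on the boundary.

| Control law | Domain | $L^2$ data | $H^\sigma$ data |
|---|---|---|---|
| bounded linear | interval, cube or smooth domain | $p\le4$ | $\sigma\ge\frac12-\frac2p$ |
| arbitrary | ball, $d\ge 2$ | $p\le5$ | $\sigma\ge\frac13-\frac5{3p}$ |
| arbitrary | interval or cube | $p\le6$ | $\sigma\ge\frac14-\frac3{2p}$ |

In particular, all data in $H^\sigma(0,1)$ have continuous smoothing controls exactly when $\sigma\ge1/4$. We do not determine the nonlinear threshold for other domains.

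As in Lebeau (1992), frequencies of size $N$ are handled in a time of order $1/N$. We cut off the peaks of a linear control, and cancel the error in a later time window, when dispersion has spread it out. The ball is worse than the cube because, at fixed angular momentum, its spectrum has an inflection point. This point corresponds to rays hitting the sphere at $45^\circ$. Truncation followed by iteration is a known device, see de Leeuw et al. (1977) and Lyubarskii and Vershynin (2010). Bourgain and Brezis (2003) give a well-known example of a linear equation whose best solutions cannot be chosen linearly.

Section 2 contains the construction: Proposition 2 deals with one frequency scale, and Theorem 4 gives the null controls. Their optimality is proved in Section 3 (Theorem 5). Section 4 treats the beam and the plate (Theorem 8).

We now fix the notation. We work in one of two settings:

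- $\Omega$ is *the cube* $(0,1)^d$, $d\ge1$, and $\Gamma$ is the union of the faces $\{x_i=1\}$;
- $\Omega\subset\mathbb R^d$, $d\ge2$, is a smooth bounded domain and $\Gamma=\partial\Omega$. *The ball* means the unit ball in this setting.

We set $U=L^2(\Gamma)$, so that $U=\mathbb C$ for the interval. Controls are extended by zero, $L^p$ stands for $L^p(\mathbb R;U)$, and $\hat u(\xi)=\int e^{i\xi t}u(t)\,dt$. The norm of $L^2(\Omega)$ is $\|\cdot\|$. The spaces $H^m(\Gamma)$ are defined by the eigenfunctions of the Laplacian of $\Gamma$, with Dirichlet conditions on each face for the cube. A Banach-valued function $y$ is *Gevrey of order $s$* on an interval if the norm of $y^{(j)}$ is at most $C^{j+1}j!^s$ there, for all $j$.

Let $(\phi_n)$ be a real orthonormal basis of Dirichlet eigenfunctions, with $-\Delta\phi_n=\mu_n^2\phi_n$, and let $Bf=-\partial_{\mathbf n}f|_\Gamma$. Put $a=e^{1/(4d)}$. The *scales* are the numbers $N=a^j\min_n\mu_n$, $j\in\mathbb N$. The spectral projections on $N\le\mu_n<aN$ and on $N/a\le\mu_n<a^2N$ are denoted by $P_N$ and $\tilde P_N$. For $0\le\sigma<1/2$, we equip $H^\sigma=H^\sigma(\Omega)$ with the equivalent norm $(\sum_NN^{2\sigma}\|P_Nf\|^2)^{1/2}$.

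## 2. Smoothing controls for the Schrödinger equation

The system under study is
$$
i\theta_t+\Delta\theta=0\ \text{ in }(0,T)\times\Omega,\qquad \theta=u\mathbf 1_\Gamma\ \text{ on }(0,T)\times\partial\Omega,\qquad\theta(0)=\theta_0. \tag{1}
$$
Solutions are taken in the sense of transposition: the coefficients $\theta_n=(\theta,\phi_n)$ satisfy
$$
i\theta_n'=\mu_n^2\theta_n-(u,B\phi_n)_U. \tag{2}
$$
Thus, coefficient by coefficient,
$$
\theta(t)=e^{it\Delta}\big(\theta_0-\mathcal M(\mathbf 1_{[0,t]}u)\big),\qquad \mathcal Mu:=-i\sum_n(\hat u(\mu_n^2),B\phi_n)_U\,\phi_n. \tag{3}
$$
In particular, $\theta(T)=0$ if and only if $\mathcal Mu=\theta_0$. Given $\sigma\in[0,1/2)$, a control is *smoothing* for $\theta_0\in H^\sigma$ if
$$
\sup_{0<t\le T}\big(\|\theta(t)\|_{H^\sigma}+t\|\theta(t)\|_{H^{\sigma+1}}\big)<\infty. \tag{4}
$$

Until further notice, $c,C>0$ depend only on $\Omega$, and other dependences are shown by subscripts. For $f=\tilde P_Nf$, $m\ge0$ and any bounded interval $I$,
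$$
\|Bf\|_{H^m(\Gamma)}\le C_mN^{m+3/2}\|f\|, \tag{5}
$$
$$
(cN^2|I|-CN)\|f\|^2\le\int_I\|Be^{it\Delta}f\|_U^2\,dt\le C(N^2|I|+N)\|f\|^2. \tag{6}
$$
Estimate (5) follows from elliptic regularity and the trace inequality $\|v\|_U^2\le C\|v\|\|v\|_{H^1}$. Estimate (6) comes from the multiplier identity of Machtyngier (1994). The multiplier $x\cdot\nabla$ gives
$$
\int_I\int_{\partial\Omega}(x\cdot\mathbf n)\,|\partial_{\mathbf n}e^{it\Delta}f|^2=2|I|\,\|\nabla f\|^2+O(\|f\|\|\nabla f\|).
$$
This yields the lower bound, and both bounds for the cube. In a smooth domain the upper bound follows by using a vector field equal to $\mathbf n$ on $\partial\Omega$. By duality, if $w$ is supported in $I$, then for every scale $M$
$$
\|\tilde P_M\mathcal Mw\|\le C(M^2|I|+M)^{1/2}\|w\|_{L^2}. \tag{7}
$$

For the cube and the ball, variables separate. There is a real orthonormal basis of $U$, whose elements $Y$ we call *channels*, such that for scalar $g$
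$$
\mathcal M(gY)=-i\sum_{k\ge1}\kappa_k\,\hat g(\mu_k^2)\,\phi_k. \tag{8}
$$
Here the eigenfunctions attached to $Y$ are relabelled by $k$ as follows.

- *Cube.* On the face $\{x_i=1\}$ take $Y=\prod_{j\ne i}\sqrt2\sin\pi k_j(1-x_j)$, and put $\nu^2=\pi^2\sum_{j\ne i}k_j^2$. Then $\phi_k=\sqrt2\,Y\sin\pi k(1-x_i)$, $\mu_k^2=\pi^2k^2+\nu^2$ and $\kappa_k=\sqrt2\pi k$.
- *Ball.* Take for $Y$ a spherical harmonic of degree $l$, and put $\nu=l+d/2-1$. Then $\mu_k>\nu$ is the $k$th positive zero of $J_\nu$, $\phi_k$ is a multiple of $|x|^{1-d/2}J_\nu(\mu_k|x|)Y$, and $\kappa_k=\sqrt2\mu_k$.

We regard the sphere as a single face. Distinct channels of one face have no eigenfunction in common.

We need the zeros of $J_\nu$ uniformly in $\nu\ge0$. For $\mu>\nu$ let
$$
q=\sqrt{\mu^2-\nu^2},\qquad h(\mu)=q-\nu\arccos(\nu/\mu),\qquad h_k=\pi(k-\tfrac14).
$$
The derivative $dh/d\mu=q/\mu$ is nondecreasing and at most 1. Hence
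$$
h\le(\mu-\nu)q/\mu\le q^3/\mu^2. \tag{9}
$$
Define $\Lambda$ by $\Lambda(h(\mu))=\mu^2$. Since $dq/dh=\mu^2/q^2$, we have
$$
\Lambda'=\frac{2\mu^2}q,\qquad\Lambda''=2\Big(1-\frac{\nu^4}{q^4}\Big),\qquad\Lambda'''=\frac{8\nu^4\mu^2}{q^7}. \tag{10}
$$
The next estimate is of a classical type, compare Colin de Verdière (2011).

**Lemma 1.** *For every $\nu\ge0$, the positive zeros of $J_\nu$ satisfy $h(\mu_{k+1})-h(\mu_k)\ge\pi/2$ for $k\ge1$, and $|h(\mu_k)-h_k|\le2/k$ for $k\ge2$.*

*Proof.* As a function of $h$, $y=J_\nu(\mu)$ solves $y''+gy'+y=0$, where $g=\mu^2/q^3=1/q+\nu^2/q^3$. The function $g$ is positive and decreasing, and $g\le1/h$ by (9). Writing $y=R\sin\vartheta$ and $y'=R\cos\vartheta$ gives
$$
\vartheta'=1+\tfrac g2\sin2\vartheta .
$$
Multiples of $\pi$ are crossed upwards only, so we may assume that $\vartheta(h(\mu_k))=k\pi$. The first claim holds because $\vartheta'\le1$ when $\vartheta\in[k\pi+\pi/2,(k+1)\pi]$.

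Next, $\vartheta'-1=\frac g2(\sin^2\vartheta)'-\frac{g^2}4\sin^22\vartheta$. By the second mean value theorem, $\vartheta-h$ has a limit at infinity, from which it differs by at most $1/h$. For fixed $\nu$ we have $\mu_k=\pi(k+\nu/2-1/4)+o(1)$ and $h(\mu)=\mu-\nu\pi/2+o(1)$, so the limit is $\pi/4$. The second claim follows, since $h(\mu_k)\ge(k-1)\pi/2$. ∎

In the rest of this section, $\beta$ is one of the following exponents:
$$
\beta=1\ \ (\text{any of our domains}),\qquad\beta=\tfrac23\ \ (\text{ball}),\qquad\beta=\tfrac12\ \ (\text{cube}). \tag{11}
$$

**Proposition 2.** *There is $A_0\ge1$ with the following property. For $A\ge A_0$, any scale $N$ and any $f=P_Nf$, there is a function $w$ supported in $[A/N,4A/N]$ such that*
$$
\|\tilde P_N\mathcal Mw-f\|\le CA^{-1}\|f\|,\qquad\|w\|_{L^2}\le C(AN)^{-1/2}\|f\|, \tag{12}
$$
$$
\sup_t\|w(t)\|_{H^m(\Gamma)}\le C_{A,m}N^{m+\beta/2}\|f\|\qquad\forall m\ge0. \tag{13}
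$$
*If $\beta=1$, then $w$ is linear in $f$.*

*Proof.* Let $I_1=[A/N,2A/N]$ and $I_2=[3A/N,4A/N]$.

**Step 1. The case $\beta=1$.** By (6), for large $A$ the Gramian $G=\int_{I_1}e^{-it\Delta}\tilde P_NB^*Be^{it\Delta}dt$ is at least $cAN$ on the range of $\tilde P_N$. Put $w=i\mathbf 1_{I_1}Be^{it\Delta}G^{-1}f$. Then $\tilde P_N\mathcal Mw=f$ and $\|w\|_{L^2}^2=(G^{-1}f,f)$, which gives (12). Estimate (13) follows from (5).

**Step 2. Dispersion in a channel.** Now let $\beta<1$. Call a channel *active* if $\nu\le aN$ for the ball, and if $\nu^2\le(1-1/d)a^2N^2$ for the cube. Each basis function in the range of $P_N$ belongs to an active channel; for the cube, choose the face with the largest $k_i$.

For an active channel, let
$$
\mathcal K=\{k:N/a\le\mu_k<a^2N\},\qquad S_Y(t)=\sum_{k\in\mathcal K}e^{i\mu_k^2t}.
$$
For $k\in\mathcal K$ we have
$$
k\le CN,\qquad cN\le\kappa_k\le CN,\qquad\mu_{k+1}^2-\mu_k^2\ge cN. \tag{14}
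$$
For the ball this follows from Lemma 1, which implies $\mu_{k+1}-\mu_k\ge\pi/2$. For the cube it follows from $a^4(1-1/d)<1$, which gives $k\ge cN$.

**Lemma 3.** *For all active channels and $A/N\le t\le3A/N$, we have $|S_Y(t)|\le C_AN^\beta$.*

*Proof of Lemma 3.* Constants may depend on $A$ in this proof. We use van der Corput's inequality (Zygmund, 1959, Chap. V, §4): if $\Phi$ is real and $|\Phi''|\ge\lambda>0$ on an interval, then the sum over the integers of this interval satisfies
$$
\Big|\sum e^{i\Phi(k)}\Big|\le C(1+\sup|\Phi'|)(1+\lambda^{-1/2}). \tag{15}
$$
For the cube, $\Phi(k)=t(\pi^2k^2+\nu^2)$ has $|\Phi'|\le C$ and $\Phi''\ge c/N$, and the lemma follows.

For the ball, discard the two extreme elements of $\mathcal K$ and all $k\le N^{2/3}$, at a cost $O(N^{2/3})$. For the remaining indices, $h_k\in[h(\mu_{k-1}),h(\mu_{k+1})]$ by Lemma 1. So all values of $h$ used below correspond to $\mu\in[N/a,a^2N]$. By (9) and (10), $\Lambda'(h)\le CN^{4/3}h^{-1/3}$ there. Lemma 1 then gives
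$$
t\,|\mu_k^2-\Lambda(h_k)|\le CN^{1/3}k^{-4/3}.
$$
At a total cost $O(N^{1/3})$, we may therefore replace the phase by $\Phi(k)=t\Lambda(\pi(k-\frac14))$. It satisfies $|\Phi'|\le CN^{1/3}k^{-1/3}\le CN^{1/9}$.

On each of the two intervals where $q<\nu/2$ or $q>2\nu$, (10) gives $|\Phi''|\ge c/N$. By (15), they contribute $O(N^{1/9+1/2})=O(N^{2/3})$.

On the interval where $\nu/2\le q\le2\nu$, both $q$ and $\nu$ are comparable to $N$. There $|\Phi'|\le C$ and $\Phi'''\ge cN^{-2}$. The set where $|\Phi''|\le N^{-4/3}$ is thus an interval of length $O(N^{2/3})$. On either side of it, (15) gives $O(N^{2/3})$. ∎

**Step 3. Truncation and correction.** Split $f$ into at most $d$ orthogonal pieces, each carried by the active channels of one face. It suffices to treat one piece, with $\|f\|=1$. Let $V\subset U$ be the span of these channels, and $X$ the span of their eigenfunctions $\phi_k$, $k\in\mathcal K$. By (8), $\tilde P_N\mathcal M$ sends $V$-valued functions into $X$.

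For $z\in X$ and $j=1,2$, set
$$
R_jz=\frac{iN}A\mathbf 1_{I_j}(t)\sum_Y\sum_{k\in\mathcal K}\frac{(z,\phi_k)}{\kappa_k}e^{-i\mu_k^2t}\,Y .
$$
If the real numbers $\lambda_k$ are $\gamma$-separated, the matrix $\big(|I|^{-1}\int_Ie^{i(\lambda_k-\lambda_{k'})t}dt\big)$ is within $2\pi/(\gamma|I|)$ of the identity in operator norm (Montgomery and Vaughan, 1974). With (8) and (14), this gives
$$
\|\tilde P_N\mathcal MR_jz-z\|\le CA^{-1}\|z\|,\qquad\|R_jz\|_{L^2}\le C(AN)^{-1/2}\|z\|. \tag{16}
$$

Let $b(t)=R_1f(t)$ when $\|R_1f(t)\|_U>N^{\beta/2}$, and $b(t)=0$ otherwise. Define
$$
z=\tilde P_N\mathcal Mb,\qquad w=R_1f-b+R_2z .
$$
By (7) and (16), $\|z\|\le C$. Moreover,
$$
\tilde P_N\mathcal Mw-f=(\tilde P_N\mathcal MR_1f-f)+(\tilde P_N\mathcal MR_2z-z).
$$
Thus (12) follows from (16).

On $I_1$ we have $\|w(t)\|_U\le N^{\beta/2}$ by construction. On $I_2$,
$$
w(t)=\frac NA\int_{I_1}\sum_Y\overline{S_Y(t-t')}\,(b(t'),Y)_U\,Y\,dt' .
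$$
The operator acting on $b(t')$ is diagonal, and has norm at most $C_AN^\beta$ by Lemma 3. Also,
$$
\|b\|_{L^1}\le N^{-\beta/2}\|R_1f\|_{L^2}^2\le CN^{-1-\beta/2}.
$$
Hence $\|w(t)\|_U\le C_AN^{\beta/2}$ on $I_2$ as well. Since $w$ takes its values in $V$, where $\nu\le aN$, (13) follows. ∎

We now put the scales together.

**Theorem 4.** *Let $T>0$, $s>1$, $0\le\sigma<1/2$ and $2\le p\le\infty$. Let $\beta$ be as in (11), and assume that*
$$
\sigma\ge\frac\beta2-\frac{1+\beta}p. \tag{17}
$$
*Then every $\theta_0\in H^\sigma$ has a real-valued control $u$ such that $\theta(T)=0$, $\theta\in C([0,T];H^\sigma)$, and*
$$
\|u\|_{L^p}\le C\|\theta_0\|_{H^\sigma},\qquad\|\theta(t)\|_{H^{\sigma+m}}\le C_mt^{-m}\|\theta_0\|_{H^\sigma}\quad(m\in\mathbb N), \tag{18}
$$
*with constants independent of $\theta_0$ and $t\in(0,T]$. For every $\varepsilon\in(0,T)$, $u$ and $\theta$ are Gevrey of order $s$ on $[\varepsilon,T]$, with values in $U$ and $L^2(\Omega)$. If $p=\infty$, then $u\in C([0,T];U)$. If $\beta=1$, the map $\theta_0\mapsto u$ is real-linear.*

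*Proof.* We first build a control that removes half of the state, and then iterate. Put $\omega(r)=\min(r,1/r)^{1/2}$. Since $0\le\sigma<1/2$, Young's inequality gives, for $c_N\ge0$,
$$
\sum_MM^{2\sigma}\Big(\sum_N\omega(M/N)c_N\Big)^2\le C_\sigma\sum_NN^{2\sigma}c_N^2. \tag{19}
$$

**Step 1. High frequencies.** Fix $\psi\in C_c^\infty((a^{-2},a^4))$ with $0\le\psi\le1$ and $\psi=1$ on $[1,a^2]$. Compactly supported Gevrey functions of order $s$ are dense in the Schwartz space. Given $A\ge A_0$, one of them, say $\rho$, therefore satisfies
$$
|\hat\rho(\xi)-\psi(\xi)|\le A^{-1}(1+|\xi|)^{-1}\qquad\forall\xi\in\mathbb R.
$$
Let $\rho_N(t)=N^2\rho(N^2t)$. For $f\in H^\sigma$, let $w_N(f)$ be the function given by Proposition 2 for $P_Nf$, and put
$$
u_N(f)=2\operatorname{Re}\big(\rho_N*w_N(f)\big).
$$
Write $w=w_N(f)$. The Fourier transform of $u_N(f)$ is
$$
\hat\rho(\xi/N^2)\,\hat w(\xi)+\overline{\hat\rho(-\xi/N^2)}\;\widehat{\bar w}(\xi).
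$$
Since $\psi$ vanishes on the negative axis, (3), (7) and (12) give
$$
\mathcal Mu_N(f)-P_Nf=\psi(-\Delta/N^2)\big(\tilde P_N\mathcal Mw-P_Nf\big)+E,\qquad\|P_ME\|\le\frac CA\,\frac{r+r^{1/2}}{1+r^2}\|P_Nf\|,
$$
where $r=M/N$. Using (12) again,
$$
\|P_M(\mathcal Mu_N(f)-P_Nf)\|\le CA^{-1}\omega(M/N)\|P_Nf\|.
$$
By (19), we can fix $A$ so that, for any $N_0$,
$$
\Big\|\sum_{N\ge N_0}(\mathcal Mu_N(f)-P_Nf)\Big\|_{H^\sigma}\le\tfrac14\|f\|_{H^\sigma}. \tag{20}
$$
We then fix a scale $N_0$ so large that $u_N(f)$ is supported in $[A/(2N),5A/N]\subset(0,T)$ for $N\ge N_0$. In the rest of the proof, constants may depend on all these choices.

**Step 2. Low frequencies.** For each $n$ and $\zeta\in\{1,i\}$, there is a real-valued $g\in L^2(T/3,2T/3;U)$ with $\mathcal Mg=\zeta\phi_n$.

For the cube and the ball, use a channel containing $\phi_n$. The frequencies $\pm\mu_k^2$ have gaps tending to infinity, so their exponentials form a Riesz sequence on any interval (Kahane, 1962; Haraux, 1989). Prescribe conjugate moments at $\pm\mu_k^2$ and take the real part.

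For a general smooth domain, we use the exact controllability of the hinged plate in $H_0^1\times H^{-1}$, in any time, by an $L^2$ bending moment on $\partial\Omega$ (Komornik, 1994, Thm 6.16; Tucsnak and Weiss, 2009, §7.5). The change of unknown (27) below turns this into the claim.

Choose a real even Gevrey function $\chi$ of order $s$, supported in $(-T/4,T/4)$, with $\hat\chi(\mu_n^2)=1$. Then $\mathcal M(\chi*g)=\zeta\phi_n$. By (7) and the decay of $\hat\chi$, the map $g\mapsto\mathcal M(\chi*g)$ is bounded from $L^2(T/3,2T/3;U)$ to $H^\sigma$. With an arbitrarily small error, we may thus replace $g$ by its projection on finitely many eigenfunctions of $\Gamma$.

Doing this for all $\mu_n<N_0$, we get a bounded real-linear map $f\mapsto u_*(f)$ of finite rank. Its values are real Gevrey controls with compact support in $(0,T)$, and
$$
\Big\|\mathcal Mu_*(f)-\sum_{N<N_0}P_Nf\Big\|_{H^\sigma}\le\tfrac14\|f\|_{H^\sigma}. \tag{21}
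$$

**Step 3. Iteration.** Set $f^0=\theta_0$ and
$$
f^{l+1}=f^l-\mathcal M\Big(u_*(f^l)+\sum_{N\ge N_0}u_N(f^l)\Big).
$$
By (20) and (21), $\|f^l\|_{H^\sigma}\le2^{-l}\|\theta_0\|_{H^\sigma}$. The numbers $c_N=\sum_l\|P_Nf^l\|$ therefore satisfy
$$
\sum_NN^{2\sigma}c_N^2\le4\|\theta_0\|_{H^\sigma}^2. \tag{22}
$$
Let $u_*=\sum_lu_*(f^l)$, $u_N=\sum_lu_N(f^l)$ and $u=u_*+\sum_{N\ge N_0}u_N$. These series converge absolutely in $L^2$, so $\mathcal Mu=\theta_0$ and $\theta(T)=0$. By (12) and (13),
$$
\|\partial_t^ju_N\|_{L^2}\le C^{j+1}j!^sN^{2j-1/2}c_N,\qquad\sup_t\|\partial_t^ju_N\|_{H^m(\Gamma)}\le C_mC^jj!^sN^{2j+m+\beta/2}c_N. \tag{23}
$$
Interpolating between $L^2$ and $L^\infty$ and using (17), we get
$$
\|u_N\|_{L^p}\le CN^{\beta/2-(1+\beta)/p}c_N\le CN^\sigma c_N.
$$
The intervals $[A/(2N),5A/N]$ have bounded overlap, and $p\ge2$. Hence (22) gives the first estimate in (18).

Only finitely many $u_N$ are nonzero on $[\varepsilon,T]$, so $u$ is Gevrey there. If $p=\infty$, then $u(t)\to0$ as $t\to0$, because $N^\sigma c_N\to0$. If $\beta=1$, every step was real-linear.

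**Step 4. The trajectory.** We have $\theta=\theta^*+\sum_N\theta^N$, where
$$
\theta^N(t)=e^{it\Delta}\mathcal M(\mathbf 1_{[t,T]}u_N)
$$
and $\theta^*$ is defined likewise from $u_*$. The function $\theta^N$ solves (2) with control $u_N$ and vanishes for $t\ge5A/N$. Its derivative $\partial_t^j\theta^N$ is given by the same formula with $\partial_t^ju_N$. By (7) and (23), with $r=M/N$,
$$
\|P_M\partial_t^j\theta^N(t)\|\le C^{j+1}j!^sN^{2j}(r+r^{1/2})c_N .
$$
For $M>N$, we improve this by writing (2) as
$$
P_M\partial_t^j\theta^N=(-\Delta)^{-1}\big(iP_M\partial_t^{j+1}\theta^N+P_MB^*\partial_t^ju_N\big).
$$
By the previous bound, the first term carries a factor $r^{-1}$. By (5), (23) and $\beta\le1$, the second carries a factor $r^{-1/2}$. Thus, for all $M$,
$$
\sup_t\|P_M\partial_t^j\theta^N(t)\|\le C^{j+1}j!^sN^{2j}\omega(M/N)c_N. \tag{24}
$$
The same argument applies to $\theta^*$, with $N=N_0$ and with $\|\theta_0\|_{H^\sigma}$ in place of $c_N$.

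Estimate (24) shows that $\theta$ is Gevrey on $[\varepsilon,T]$. With (19) and (22), it also gives
$$
\sum_MM^{2\sigma}\sup_t\|P_M\theta(t)\|^2\le C\|\theta_0\|^2_{H^\sigma}.
$$
So $\theta\in C([0,T];H^\sigma)$, and (18) holds for $m=0$.

Finally, $\Delta\theta^N=-i\partial_t\theta^N$ with Dirichlet data $u_N\mathbf 1_\Gamma$. Elliptic regularity gives
$$
\|\partial_t^j\theta^N\|_{H^{2m+2}}\le C_m\big(\|\partial_t^{j+1}\theta^N\|_{H^{2m}}+\|\partial_t^ju_N\|_{H^{2m+3/2}(\Gamma)}\big).
$$
For the cube, we apply this to the contribution of each face on the smooth cylinder $(0,1)\times(\mathbb R/2\mathbb Z)^{d-1}$, after odd reflection in the tangential variables.

By (23), (24) and induction, $\|\partial_t^j\theta^N\|_{H^{2m}}\le C_{j,m}N^{2j+2m}c_N$. Interpolation yields $\|\theta^N(t)\|_{H^{\sigma+m}}\le C_mN^{m+\sigma}c_N$, and similarly for $\theta^*$. Summing over $N\le5A/t$ proves (18) for $m\ge1$. ∎

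## 3. Optimality of the exponents

In this section the controls may be complex-valued, and they need not drive the state to zero.

**Theorem 5.** *Let $T>0$, $0\le\sigma<1/2$ and $2\le p\le\infty$.*

*(i) Let $\Omega$ be the cube with $\beta=1/2$, or the ball with $\beta=2/3$. If (17) fails, the data having a smoothing control in $L^p$ form a meagre subset of $H^\sigma$.*

*(ii) Let $\Omega$ be the cube or a smooth bounded domain. Suppose that $K:H^\sigma\to L^p(0,T;U)$ is bounded and real-linear, and that $K\theta_0$ is smoothing for every $\theta_0$. Then (17) holds with $\beta=1$.*

*Proof.* **Step 1. A uniform estimate.** Fix $\delta\in(0,1/2-\sigma)$. Let $Z$ be the complex space of pairs $(\theta_0,u)$ for which the norm
$$
\|\theta_0\|_{H^\sigma}+\|u\|_{L^p}+\sup_{0<t\le T}t^\delta\|\theta(t)\|_{H^{\sigma+\delta}}
$$
is finite. Each $\theta_n(t)$ is a continuous functional on $H^\sigma\times L^p(0,T;U)$, so $Z$ is complete by Fatou's lemma. By interpolation, $Z$ contains all pairs with $u\in L^p$ that satisfy (4).

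Suppose that the set in (i) is not meagre. The open mapping theorem, applied to the projection $Z\to H^\sigma$, gives every $\theta_0$ a control with
$$
\|u\|_{L^p}+\sup_{0<t\le T}t^\delta\|\theta(t)\|_{H^{\sigma+\delta}}\le C\|\theta_0\|_{H^\sigma}. \tag{25}
$$
In (ii), replace $Kf$ by $\frac12(Kf-iK(if))$. The new map is complex-linear, and its graph is still in $Z$. By the closed graph theorem, (25) holds with $u=K\theta_0$.

Below, constants are independent of $N$, and depend on $A$ only where indicated.

**Step 2. Proof of (i).** If (17) fails for $p=\infty$, it fails for some finite $p$. So we may assume $p<\infty$, and we deduce (17) from (25).

For arbitrarily large $N$, we claim that there are a channel $Y$, a number $D\asymp N$ and a set $\mathcal L$ of $L=\lfloor N^\beta\rfloor$ consecutive integers such that
$$
\mu_k\asymp\kappa_k\asymp N,\qquad\mu_{k+1}^2-\mu_k^2=D+O(N/L)\qquad(k\in\mathcal L). \tag{26}
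$$

For the cube, take $N\in\mathbb N$, the channel $k_2=\dots=k_d=1$ of the first face, $\mathcal L=\{N,\dots,N+L-1\}$ and $D=2\pi^2N$.

For the ball, take any channel with $\nu$ large, and put $N=\nu$. By (10), $\Lambda''$ vanishes when $q=\nu$, that is, at $h_*=(1-\pi/4)\nu$. Moreover, $\Lambda'(h_*)=4\nu$. For $h=h_*+O(L)$ we have $q\asymp N$, so $\Lambda'''=O(1/N)$ and
$$
\Lambda'(h)=4\nu+O(L^2/N).
$$
Let $\mathcal L$ consist of the first $L$ integers with $h_k\ge h_*$. In this range Lemma 1 gives $\mu_k^2=\Lambda(h_k)+O(1)$. Since $L^2/N\le N/L$, (26) holds with $D=4\pi\nu$.

Now take $\theta_0=\sum_{k\in\mathcal L}\phi_k$, so that $\|\theta_0\|_{H^\sigma}\le CN^\sigma L^{1/2}$, and let $u$ satisfy (25). Put $\tau=A/N$. By (2),
$$
\sum_{k\in\mathcal L}\frac{e^{i\mu_k^2\tau}\theta_k(\tau)}{\kappa_k}=\sum_{k\in\mathcal L}\frac1{\kappa_k}+i\int_0^\tau(u,F)_U\,dt,\qquad F(t)=\sum_{k\in\mathcal L}\frac{e^{-i\mu_k^2t}}{\kappa_k}B\phi_k .
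$$
By (25), the left side has modulus at most $CA^{-\delta}L/N$. The first sum on the right is at least $cL/N$. Fixing $A$ large, we get for large $N$
$$
L/N\le CN^\sigma L^{1/2}\|F\|_{L^{p'}(0,\tau;U)},\qquad 1/p+1/p'=1.
$$

On the face of $Y$, we have $F(t)=Y\sum_{k\in\mathcal L}e^{-i\mu_k^2t}$. On the other faces of the cube, orthogonality shows that its norm is $O(L^{1/2}/N)=O(1)$. By (26), the sequence $e^{-it(\mu_k^2-Dk)}$ has total variation $O(A)$ on $\mathcal L$ when $t\le\tau$. Summation by parts then gives
$$
\|F(t)\|_U\le C_A\min\big(L,|\sin(Dt/2)|^{-1}\big).
$$
Since $p'>1$, it follows that $\|F\|_{L^{p'}(0,\tau;U)}\le C_AN^{-1+1/p}L^{1/p}$. Hence $L^{1/2-1/p}\le C_AN^{\sigma+1/p}$. Letting $N\to\infty$ gives (17).

**Step 3. Proof of (ii).** Let $N$ be a large scale, $X$ the range of $P_N$, and $I=[0,A/N]$. Consider the operator $Qf=P_N\mathcal M(\mathbf 1_IKf)$ on $X$. By (3) and (25), $\|Qf-f\|\le CA^{-\delta}\|f\|$. Fixing $A$ large and using Weyl's law, we obtain
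$$
|\operatorname{tr}Q|\ge\tfrac12\dim X\ge cN^d .
$$

Take a Schwartz function $\chi$ with $\hat\chi=1$ on $[1,a^2]$. Define $K_N(t):X\to U$ by
$$
K_N(t)f=\int_IN^2\chi(N^2(t-t'))\,(Kf)(t')\,dt' .
$$
This convolution does not change the Fourier transform on $[N^2,a^2N^2]$. Therefore
$$
Q=-i\int_{\mathbb R}e^{-it\Delta}P_NB^*K_N(t)\,dt.
$$
Hölder's inequality and (25) give
$$
\|K_N(t)\|\le CN^{\sigma+2/p}\big(1+N^2\operatorname{dist}(t,I)\big)^{-2},\qquad\int_{\mathbb R}\|K_N(t)\|\,dt\le C_AN^{\sigma+2/p-1}.
$$

Let $(Y_j)$ be an orthonormal eigenbasis of the Laplacian of $\Gamma$, with frequencies $\lambda_j$. There are $O(R^{d-1})$ indices with $\lambda_j\le R$, for $R\ge1$. By (5) with $m=0$ and $m=d$,
$$
\sum_j\|P_NB^*Y_j\|\le CN^{3/2}\sum_j(1+\lambda_j/N)^{-d}\le CN^{d+1/2}.
$$
This bounds the trace norm of $P_NB^*$. Consequently $N^d\le C_AN^{d+\sigma+2/p-1/2}$ for all large scales, which means that $\sigma\ge1/2-2/p$. ∎

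**Remark 6.** On the interval, the rate in (4) cannot be improved for all data, even with $p=2$. Suppose that the weight $t$ could be replaced by $t/\epsilon(t)$, for a fixed positive function with $\epsilon(t)\to0$ as $t\to0$. Step 1 would give (25) with the weight $(t/\epsilon(t))^\delta$.

Take $\theta_0=\sum z_k\phi_k$, where $z_k=(-1)^k\chi(k/N)$ and $\chi\in C_c^\infty((1,2))$ is real and nonzero. Repeat Step 2 with the weights $z_k/\kappa_k$ and with $\tau=1/(8\pi N)$. For large $N$ we obtain
$$
c\le\int_0^\tau|u(t)|\,\Big|\sum_kz_ke^{i\pi^2k^2t}\Big|\,dt,\qquad\|u\|_{L^2}\le CN^{\sigma+1/2}.
$$
The derivative in $k$ of the phase $\pi k+\pi^2k^2t$ lies in $[\pi,3\pi/2]$. By Poisson summation and integration by parts, the sum is $O(N^{-m})$ for every $m$. This is a contradiction.

**Remark 7.** The control of Martin et al. (2014) is linear in $\theta_0$. It satisfies (4) with $\sigma=0$, because the free evolution $v$ conserves $\|(x+2it\partial_x)v\|_{L^2(\mathbb R)}$. By Theorem 5(ii) and the closed graph theorem, its exponent 4 cannot be raised.

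The obstruction is due to smoothing. Indeed, on the interval with $T=2/\pi$, the series $\frac iT\sum\kappa_k^{-1}(\theta_0,\phi_k)e^{-i\pi^2k^2t}$ is a bounded null control for every $\theta_0\in L^2(0,1)$.

## 4. Smoothing controls for the beam equation

Consider the hinged beam ($d=1$) or plate ($d\ge2$), driven by its bending moment only:
$$
\eta_{tt}+\Delta^2\eta=0\ \text{ in }(0,T)\times\Omega,\qquad\eta=0,\quad\Delta\eta=u\mathbf 1_\Gamma\ \text{ on }(0,T)\times\partial\Omega,
$$
with real initial data $(\eta_0,\eta_1)$ in $\mathcal H=(H^2\cap H_0^1)\times L^2$. For the beam, Martin et al. (2014) smooth such data and bring them to rest with two inputs, a displacement in $W^{1,4}$ and a moment in $L^4$. The displacement can be dispensed with, and the moment can be taken in $L^6$.

**Theorem 8.** *Let $T>0$ and $s>1$. Let $p_*=6$ for the beam or the cube, and $p_*=5$ for the ball. Every $(\eta_0,\eta_1)\in\mathcal H$ has a real control $u\in L^{p_*}(0,T;U)$, Gevrey of order $s$ on each $[\varepsilon,T]$, such that $\eta(T)=\eta_t(T)=0$, $(\eta,\eta_t)\in C([0,T];\mathcal H)$, and*
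$$
\sup_{0<t\le T}t^m\big(\|\Delta\eta(t)\|_{H^m}+\|\eta_t(t)\|_{H^m}\big)<\infty\qquad\forall m\in\mathbb N.
$$
*For data outside a meagre subset of $\mathcal H$, no control in $\bigcup_{p>p_*}L^p(0,T;U)$ yields these bounds for both $m=0$ and $m=1$.*

*Proof.* The coefficients $e_n=(\eta,\phi_n)$ satisfy $e_n''+\mu_n^4e_n=-(u,B\phi_n)_U$. Set
$$
\theta=\Delta\eta-i\eta_t,\qquad\text{that is,}\qquad\theta_n=-\mu_n^2e_n-ie_n'. \tag{27}
$$
Then $\theta_n$ solves (2). Conversely, let $u$ be real and let $\theta_n$ solve (2). Then $e_n=-\mu_n^{-2}\operatorname{Re}\theta_n$ satisfies $e_n'=-\operatorname{Im}\theta_n$ and the second order equation above.

The map $(\eta_0,\eta_1)\mapsto\Delta\eta_0-i\eta_1$ is a real isomorphism from $\mathcal H$ onto the complex space $L^2(\Omega)$. The first assertion is therefore Theorem 4 with $\sigma=0$, whose controls are real-valued. The second follows from Theorem 5(i), applied to a sequence of exponents decreasing to $p_*$. ∎
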